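\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KS}{\operatorname{dist_{K}}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[An independence threshold for random simplices]{An independence threshold for the asymptotic normality of random simplices in high dimensions}
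\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The log-volume of a random simplex in $\R^n$ is known to be asymptotically normal, as $n\to\infty$, if its vertices are independent and have i.i.d.\ symmetric coordinates with subexponential tails. It is determined how far the independence of the coordinates can be relaxed while the vertices remain i.i.d. Distributions on $\{-1,1\}^n$ with five-wise independent uniform coordinates are constructed for which the normalized log-volume converges to a Gaussian variable minus a multiple of an independent Poisson variable. In contrast, if the coordinates are six-wise independent and symmetric, with variance one and bounded sixth moments, then the central limit theorem holds with rate $(\ln n)^{-1/2+o(1)}$. Both results are obtained also for simplices pinned at the origin and for random linear images of convex bodies.
\end{abstract}

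\maketitle

\section{Introduction and main results}

\subsection{Motivation}

Alonso-Guti\'errez, Besau, Grote, Kabluchko, Reitzner, Th\"ale, Vritsiou and Werner \cite{Source} proved a central limit theorem for the log-volume of an $n$-dimensional random simplex in $\R^n$ whose vertices are independent and have i.i.d.\ symmetric coordinates with subexponential tails. For simplices pinned at the origin they obtained the rate $(\ln n)^{-1/3+o(1)}$. Their proof rests on the logarithmic law for random determinants of Nguyen and Vu \cite{NV}, and they point out that it does not apply directly to dependent coordinates. The dependent case which they treat, that of $\ell_p$-balls, is reduced to the independent one by rescaling the vertices. This raises the question how much independence between the coordinates of a vertex is really needed.

For independent entries the logarithmic law has been refined considerably. Bao, Pan and Zhou \cite{BPZ} proved it under bounded fourth moments. Liu, Shao, Shi and Xu \cite{LSSX} recently weakened this assumption further, and obtained the optimal rate $(\ln n)^{-1/2}$ under bounded fourth moments. The results for dependent coordinates that we know of use a specific structure, such as rotational invariance \cite{HJP}, an elliptical distribution \cite{GHT} or the normalization of a vector with independent entries \cite{LLXZ}.

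A standard way to quantify independence is to call the coordinates \emph{$k$-wise independent} if any $k$ of them are independent. Matrices with such rows have been studied in coding theory. For random codewords of a linear code, four-wise independence gives the Marchenko--Pastur law, as shown by Xia and Xiong \cite{XX}, and six-wise independence gives a central limit theorem for traces of powers of the Gram matrix, see the account in \cite{Chan}. These statistics do not detect a single very small singular value. To our knowledge it was not known whether $k$-wise independence, for any fixed $k$, even forces the simplex to be non-degenerate with probability tending to one.

We show that the central limit theorem of \cite{Source} for independent coordinates remains true for $k$-wise independent coordinates if and only if $k\geq 6$.

\subsection{Main results: the case of five-wise independent coordinates}

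Let $\mu_n$ be a probability measure on $\R^n$ and let $X_0,\dotsc,X_n$ be independent with distribution $\mu_n$. As in \cite{Source}, we consider
\begin{equation*}
	\Sigma_n:=\conv\bigl(\{X_0,\dotsc,X_n\}\bigr)\qquad\text{and}\qquad
	\Xi_n(K_n):=\Bigl\{\sum_{i=1}^n y_iX_i: y\in K_n\Bigr\},
\end{equation*}
where $K_n\subset\R^n$ is an arbitrary convex body. If $K_n$ is the standard simplex, then $\Xi_n(K_n)$ is the pinned simplex $\conv(\{0,X_1,\dotsc,X_n\})$. With the convention $\ln 0=-\infty$ we put
\begin{equation*}
	S_n:=\frac{\ln\vol_n(\Xi_n(K_n))-\ln\vol_n(K_n)-\frac12\ln\,(n-1)!}{\sqrt{\frac12\ln n}},\qquad
	T_n:=\frac{\ln\vol_n(\Sigma_n)+\frac12\ln n!}{\sqrt{\frac12\ln n}}.
\end{equation*}
Throughout, $Z$ is a standard Gaussian random variable. By Stirling's formula, Theorems 1.1 and 1.2 of \cite{Source} say that $S_n$ and $T_n$ converge in distribution to $Z$ for i.i.d.\ symmetric coordinates with variance one and subexponential tails, for instance uniform signs. Our first result shows that this can fail for five-wise independent signs.

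\begin{thm}[Non-Gaussian limits]\label{thm:five}
For every $\tau>0$ there are probability measures $\mu_n$ on $\{-1,1\}^n$, under which the coordinates are five-wise independent uniform signs, such that
\begin{equation*}
	S_n\dto Z-\tau\Pi\qquad\text{and}\qquad T_n\dto Z-\tau\Pi,\qquad\text{as $n\to\infty$.}
\end{equation*}
Here $\Pi$ is independent of $Z$ and Poisson distributed with mean $1/200$.
\end{thm}

The limit is finite, so these simplices are non-degenerate with probability tending to one. Its third cumulant is $-\tau^3/200\neq0$. By the convergence of types theorem, no other centering and scaling makes the log-volume asymptotically normal. The Poisson variable counts pairs of vertices which almost coincide up to sign. Such pairs can occur because five-wise independent signs can be realized on a set of order $n^2$ points.

\subsection{Main results: the case of six-wise independent coordinates}

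One more degree of independence rules out this and every other obstruction. We write $\KS(U,V):=\sup_{t\in\R}|\Pro(U\leq t)-\Pro(V\leq t)|$ for the Kolmogorov distance.

\begin{thm}[CLT under six-wise independence]\label{thm:six}
Let $n\geq3$. Suppose that under $\mu_n$ the coordinates are six-wise independent and have mean zero, variance one and sixth moments at most $M$. There is a constant $C$, depending only on $M$, such that the following holds.
\begin{enumerate}
\item[i)] For every convex body $K_n\subset\R^n$,
\begin{equation*}
	\KS(S_n,Z)\leq C\,\frac{(\ln\ln n)^2}{\sqrt{\ln n}}.
\end{equation*}
\item[ii)] If each coordinate is symmetric, then the same bound holds for $\KS(T_n,Z)$.
\end{enumerate}
\end{thm}

In particular, a square matrix with i.i.d.\ rows of six-wise independent uniform signs is invertible with probability tending to one. The exponent $1/2$ in the rate is optimal already for Gaussian vertices, see \cite[(1.3)]{LSSX}. For fully independent coordinates the factor $(\ln\ln n)^2$ is not needed \cite[Theorem 2.4]{LSSX}, and we do not know whether it can be removed in general.

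The main difficulty is to show that the last few vertices are not too close to the span of the others. In \cite{Source,NV} this is done with the Berry--Esseen inequality for sums of independent variables, which is not available here. We replace it by the following result, which assumes no independence between the coordinates. We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm and by $P_F$ the orthogonal projection onto a subspace $F$.

\begin{thm}[Small ball estimate]\label{thm:smallball}
Let $n\geq2$ and let $X$ be a random vector in $\R^n$ with distribution $\mu$ such that
\begin{equation}\label{eq:Q}
	\E XX^T=I\qquad\text{and}\qquad \Var\langle AX,X\rangle\leq\kappa\|A\|_{\HS}^2\quad\text{for all symmetric $A$.}
\end{equation}
Put $\phi(y):=\E\cos\langle X,y\rangle$, and let $L$ be the span of $\lceil n/4\rceil$ independent copies of $X$. There are $b,c,C>0$, depending only on $\kappa$, such that with probability at least $1-C/n$ both of the following statements hold.
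\begin{enumerate}
\item[i)] $|\phi(y)|\leq 2e^{-c|y|^2}$ for all $y\in L^\perp$ with $|y|\leq b\sqrt{\ln n}$.
\item[ii)] For all subspaces $F\subset L^\perp$ of dimension $j\in\{1,2,3\}$,
\begin{equation*}
	\mu\bigl(\{x:|P_Fx|^2\leq 1/\ln n\}\bigr)\leq C(\ln n)^{-j/2}.
\end{equation*}
\end{enumerate}
\end{thm}

Condition \eqref{eq:Q} holds for four-wise independent coordinates $\xi_1,\dotsc,\xi_n$ with mean zero, variance one and bounded fourth moments, since in this case
\begin{equation}\label{eq:var}
	\Var\langle AX,X\rangle=2\|A\|_{\HS}^2+\sum_{i=1}^n(\E\xi_i^4-3)A_{ii}^2.
\end{equation}

\subsection{Plan of the paper}

We prove the theorems in reverse order, since each proof uses the preceding one. Theorem \ref{thm:smallball} is proved in Section \ref{sec:smallball} and Theorem \ref{thm:six} in Section \ref{sec:six}. The measures of Theorem \ref{thm:five} are constructed and analysed in Section \ref{sec:five}. External tools are stated where they are used.

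We always assume that $n$ is large. The positive constants $c,C$, and those in the $O$-notation, may change from line to line and depend only on the moment bounds in force. We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable, $O_\Pro(1)$ for a tight sequence, and $\varepsilon$ for a uniform sign independent of everything else.

\section{Proof of Theorem \ref{thm:smallball}}\label{sec:smallball}

We follow the general strategy of inverse Littlewood--Offord theory \cite{RV,TV}: we show that there are few bad vectors, and then that a random kernel avoids them. There is no product formula for $\phi$, so the first step needs a different argument.

\subsection{The set where the characteristic function is large}

\begin{prop}\label{prop:centres}
Assume \eqref{eq:Q}, let $0<b\leq1/3$ and let $n$ be large in terms of $\kappa$. There is a set $\mathcal C\subset\R^n$ of at most $4e^{8b^2n}$ points such that
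\begin{equation*}
	|\phi(y)|\leq2\exp\bigl(-\dist(y,\mathcal C)^2/16\bigr)\qquad\text{whenever $|y|\leq b\sqrt{\ln n}$.}
\end{equation*}
\end{prop}

For the proof we define
\begin{equation*}
	\Psi(z):=z+\frac{\nabla\phi(z)}{\phi(z)}
\end{equation*}
if $\phi(z)\neq0$, and $\Psi(z):=0$ otherwise. For the periodic Gaussian function of a lattice this is, up to scaling, the decoding step of Dadush, Regev and Stephens-Davidowitz \cite{DRS}, who build on work of Aharonov and Regev \cite{AR}. We show that \eqref{eq:Q} alone makes $\Psi$ insensitive to Gaussian noise of length of order $\sqrt{\ln n}$. Let $w$ be a centered Gaussian vector with covariance $\sigma^2I$, where $\sigma^2:=(\ln n)/(2n)$.

\begin{lemma}\label{lem:noise}
If $|\phi(z)|\geq n^{-1/10}$, then $\Pro(|\Psi(z+w)-\Psi(z)|\leq1)\geq1/2$.
\end{lemma}

\begin{proof}
Testing against unit vectors and symmetric matrices, we see from \eqref{eq:Q} that every square integrable random variable $h$ satisfies
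\begin{equation}\label{eq:dual}
	|\E[hX]|\leq\|h\|_2\qquad\text{and}\qquad\|\E[h(XX^T-I)]\|_{\HS}\leq\sqrt\kappa\,\|h\|_2.
\end{equation}
In particular, $|\nabla\phi|\leq1$ and $\|\nabla^2\phi+\phi I\|_{\HS}\leq\sqrt\kappa$ everywhere. Put
\begin{equation*}
	f(w):=\phi(z+w)\qquad\text{and}\qquad H(w):=\nabla f(w)+f(w)w.
\end{equation*}
The Jacobian of $H$ is $\nabla^2f+fI+w(\nabla f)^T$, and its Hilbert--Schmidt norm is at most $\sqrt\kappa+|w|$. Hence the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
	\Var f\leq\sigma^2\qquad\text{and}\qquad\E|H-\E H|^2\leq2\sigma^2(\kappa+n\sigma^2)\leq C\,\frac{(\ln n)^2}{n}.
\end{equation}
Next we compute the means. Integrating over $w$ first, we obtain
\begin{equation*}
	\E f=\E\bigl[e^{-\sigma^2|X|^2/2}\cos\langle X,z\rangle\bigr],\qquad
	\E\nabla f=-\E\bigl[e^{-\sigma^2|X|^2/2}\sin\langle X,z\rangle\,X\bigr].
\end{equation*}
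Gaussian integration by parts gives $|\E[fw]|=\sigma^2|\E\nabla f|\leq\sigma^2$. Since $e^{-\sigma^2n/2}=n^{-1/4}$, condition \eqref{eq:Q} with $A=I$ yields
\begin{equation*}
	\bigl\|e^{-\sigma^2|X|^2/2}-n^{-1/4}\bigr\|_2\leq\tfrac12\sigma^2\bigl\||X|^2-n\bigr\|_2\leq Cn^{-1/2}\ln n.
\end{equation*}
By \eqref{eq:dual}, the means $\E f$ and $\E H$ are therefore within $Cn^{-1/2}\ln n$ of $n^{-1/4}\phi(z)$ and $n^{-1/4}\nabla\phi(z)$, respectively. Together with \eqref{eq:poincare} and Chebyshev's inequality this shows that, with probability at least $1/2$,
\begin{equation*}
	|n^{1/4}f(w)-\phi(z)|+|n^{1/4}H(w)-\nabla\phi(z)|\leq Cn^{-1/4}\ln n.
\end{equation*}
On this event $f(w)\neq0$ and $\Psi(z+w)=z+H(w)/f(w)$, so that
\begin{equation*}
	|\Psi(z+w)-\Psi(z)|=\Bigl|\frac{H(w)}{f(w)}-\frac{\nabla\phi(z)}{\phi(z)}\Bigr|\leq\frac{Cn^{-1/4}\ln n}{\phi(z)^2}\leq Cn^{-1/20}\ln n\leq1.\qedhere
\end{equation*}
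\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:centres}]
Let $\mathcal Z:=\{z:|z|\leq2b\sqrt{\ln n},\ |\phi(z)|\geq n^{-1/10}\}$. Suppose that $z_1,z_2,\dotsc\in\mathcal Z$ and that the points $\Psi(z_i)$ have mutual distances greater than $2$. Then the sets $B_i:=\{x:|\Psi(x)-\Psi(z_i)|\leq1\}$ are disjoint. The density of the law of $z_i+w$ with respect to the law of $w$ has second moment $e^{|z_i|^2/\sigma^2}\leq e^{8b^2n}$. By Lemma \ref{lem:noise} and the Cauchy--Schwarz inequality,
\begin{equation*}
	\tfrac14\leq\Pro(z_i+w\in B_i)^2\leq e^{8b^2n}\,\Pro(w\in B_i).
\end{equation*}
Thus there are at most $4e^{8b^2n}$ such points. We take for $\mathcal C$ a maximal subset of $\Psi(\mathcal Z)$ which contains $0=\Psi(0)$ and has mutual distances greater than $2$.

Now let $|y|\leq b\sqrt{\ln n}$. If $|\phi(y)|\leq e^{-|y|^2/2}$, the claim holds because $0\in\mathcal C$. Otherwise $|\phi(y)|=e^{-t^2/2}$ with $0\leq t<|y|$. Let $z$ maximize the function $z\mapsto|\phi(z)|e^{-|z-y|^2/2}$. Comparison with the value at $y$ gives
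\begin{equation*}
	|z-y|\leq t\qquad\text{and}\qquad|\phi(z)|\geq|\phi(y)|\geq n^{-b^2/2}\geq n^{-1/10},
\end{equation*}
so $z\in\mathcal Z$. The logarithmic derivative vanishes at the maximum, which means that $\nabla\phi(z)/\phi(z)=z-y$. Hence $|\Psi(z)-y|=2|z-y|\leq2t$, and
\begin{equation*}
	\dist(y,\mathcal C)^2\leq(2t+2)^2\leq8t^2+8.
\end{equation*}
Since $e^{1/2}<2$, this is the desired bound.
\end{proof}

\subsection{Proof of parts i) and ii) of Theorem \ref{thm:smallball}}

We need the following bound for the operator norm.

\begin{lemma}[{\cite[Theorem 3]{Tikhomirov}}]\label{lem:norm}
Let $p>2$ and $B\geq1$. Suppose that the columns $Y_1,\dotsc,Y_n$ of an $n\times n$ matrix $A$ are i.i.d.\ and centered, have identity covariance, and satisfy $\E|\langle Y_1,v\rangle|^p\leq B$ for all unit vectors $v$. If $n\geq n_0(p,B)$, then $\|A\|\leq C(p,B)\max_i|Y_i|$ with probability at least $1-4/n$.
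\end{lemma}

By \eqref{eq:Q} we have $\E\langle X,v\rangle^4\leq1+\kappa$ for unit vectors $v$, and $\Pro(|X|^2>2n)\leq\kappa/n$. So by the Cauchy--Schwarz inequality the second moment matrix $\Gamma$ of $\widetilde X:=X\one\{|X|^2\leq2n\}$ satisfies $\frac12I\leq\Gamma\leq I$. Let $k:=\lceil n/4\rceil$ and let $A$ be the matrix whose rows are the $k$ vectors spanning $L$, truncated in this way. Then $L^\perp\subset\ker A$. We apply Lemma \ref{lem:norm} with $p=4$ to $n$ copies of $\varepsilon\Gamma^{-1/2}\widetilde X$ and pass to a submatrix. This gives $\|A\|\leq C\sqrt n$ with probability at least $1-4/n$.

For a unit vector $v$ and $\lambda>0$, the inequality $e^{-x}\leq1-x+x^2/2$ for $x\geq0$ yields
\begin{equation*}
	\E e^{-\lambda\langle\widetilde X,v\rangle^2}\leq\exp\bigl(-\lambda/2+(1+\kappa)\lambda^2/2\bigr).
\end{equation*}
Markov's inequality with $\lambda=1/(4+4\kappa)$ gives $\Pro(|Av|^2\leq k/4)\leq e^{-n/(128(1+\kappa))}$. Choose $b$ by $8b^2=1/(256(1+\kappa))$ and take $\mathcal C$ from Proposition \ref{prop:centres}. By a union bound, with probability at least $1-4e^{-cn}$ we have $|Ax|\geq\frac14\sqrt n\,|x|$ for all $x\in\mathcal C$.

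Suppose that both events occur. For $y\in L^\perp$ and $x\in\mathcal C$ we get
\begin{equation*}
	\tfrac14\sqrt n\,|x|\leq|A(x-y)|\leq C\sqrt n\,|x-y|,
\end{equation*}
and therefore $|y|\leq|x|+|x-y|\leq C|x-y|$. Thus $\dist(y,\mathcal C)\geq c|y|$, and part i) follows from Proposition \ref{prop:centres}.

Esseen's concentration inequality \cite{Esseen} states that a random vector $U$ in $\R^j$ satisfies
\begin{equation*}
	\Pro(|U|\leq1/R)\leq C_jR^{-j}\int_{|y|\leq R}\bigl|\E e^{i\langle U,y\rangle}\bigr|\,dy,\qquad R>0.
\end{equation*}
For a fixed subspace $F$, the characteristic function of $U=\varepsilon P_FX$ is the restriction of $\phi$ to $F$. If $F\subset L^\perp$ and $R=b\sqrt{\ln n}$, the integral is bounded by part i). Since $b\leq1$, part ii) follows.\hfill$\Box$

\section{Proof of Theorem \ref{thm:six}}\label{sec:six}

\subsection{Reduction to determinants}

Let $X=(\xi_1,\dotsc,\xi_n)$ have a distribution $\mu_n$ as in Theorem \ref{thm:six}, and let $P$ be an orthogonal projection of rank $d$. For \emph{fully} independent coordinates, the moment inequality for quadratic forms \cite[Lemma B.26]{BS} gives
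\begin{equation}\label{eq:BS}
	\bigl\||PX|^2-d\bigr\|_3\leq C\sqrt d.
\end{equation}
Under six-wise independence, polynomials of degree at most six have the same expectation as in the independent case. Hence Rosenthal's inequality and \eqref{eq:BS} imply
\begin{equation}\label{eq:six}
	\E\langle X,v\rangle^6\leq C|v|^6\qquad\text{and}\qquad\E\bigl(|PX|^2-d\bigr)^3\leq Cd^{3/2}.
\end{equation}
Note that only the signed third moment is controlled. For $P=I$, however, \eqref{eq:BS} remains true. Indeed, consider the linear map
\begin{equation*}
	(f_1,\dotsc,f_n)\longmapsto n^{-1/2}\sum_{i=1}^n\bigl(f_i(\xi_i)-\E f_i(\xi_i)\bigr),
\end{equation*}
with the norm $(\frac1n\sum_i\E|f_i(\xi_i)|^p)^{1/p}$ on the left and the $L^p$-norm on the right. Expanding the powers shows that its norm is bounded by an absolute constant for $p=2$ and $p=4$. By the Riesz--Thorin theorem the same holds for $p=3$, and we take $f_i(x)=x^2$.

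We shall prove the following statement. The subspace in it is needed in Section~\ref{sec:five}.

\begin{prop}\label{prop:clt}
Let $X$ be as above, and let $F\subset\R^n$ be a subspace of dimension $m\geq n/2$ such that $\||P_FX|^2-m\|_3\leq M'\sqrt n$. Let $X_1,\dotsc,X_m$ be independent copies of $X$, and let $\Delta$ be the $m$-dimensional volume of the parallelotope spanned by $P_FX_1,\dotsc,P_FX_m$. Then
\begin{equation*}
	\KS\Biggl(\frac{\ln\Delta-\frac12\ln\,(m-1)!}{\sqrt{\frac12\ln n}},Z\Biggr)\leq C(M,M')\,\frac{(\ln\ln n)^2}{\sqrt{\ln n}}.
\end{equation*}
\end{prop}

We have the identities
\begin{equation}\label{eq:volumes}
	\frac{\vol_n(\Xi_n(K_n))}{\vol_n(K_n)}=\left|\det(X_1|\dotsc|X_n)\right|,\qquad
	\vol_n(\Sigma_n)=\frac1{n!}\left|\det(X_0'|\dotsc|X_n')\right|,
\end{equation}
where $X_i':=\varepsilon_i(X_i,1)\in\R^{n+1}$ with independent uniform signs $\varepsilon_i$. Thus part i) of Theorem \ref{thm:six} is the case $F=\R^n$ of Proposition \ref{prop:clt}. If the $\xi_i$ are symmetric, then the joint distribution of any six of them is invariant under a global change of sign. So the coordinates of $\varepsilon(X,1)$ are again six-wise independent, and part ii) follows from the proposition in dimension $n+1$.

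\subsection{Proof of Proposition \ref{prop:clt}}

We use Girko's method of perpendiculars \cite{Girko} and, as in \cite{BPZ,NV}, treat the last vectors separately. The vectors are revealed in the order $X_m,X_{m-1},\dotsc,X_1$, and $\E_d$ denotes conditional expectation given $(X_j)_{j>d}$. Starting from $P_m:=P_F$, define
\begin{equation*}
	Q_d:=|P_dX_d|^2,\qquad u_d:=P_dX_d/\sqrt{Q_d},\qquad P_{d-1}:=P_d-u_du_d^T.
\end{equation*}
If $Q_d=0$, we let $u_d$ be a measurably chosen unit vector in the range of $P_d$. Then $P_d$ is a projection of rank $d$ which is determined by the vectors $X_j$ with $j>d$ and annihilates them. Moreover, $\Delta^2=\prod_dQ_d$. With $\delta_d:=Q_d/d-1$ we obtain
\begin{equation}\label{eq:girko}
	2\ln\Delta-\ln\,(m-1)!=\ln m+\sum_{d=1}^m\ln(1+\delta_d),
\end{equation}
and by \eqref{eq:var} we have $\E_d\delta_d=0$ and $\E_d\delta_d^2\leq C/d$. Let $G_d$ be the event that $\delta_j\geq-1/2$ for all $j>d$. In Section \ref{sec:three} we show that
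\begin{equation}\label{eq:three}
	\E\bigl[|\delta_d|^3\one_{G_d}\bigr]\leq\frac{C}{d^{3/2}},\qquad
	\Pro(G_d^c)\leq\frac{C}{\sqrt d},\qquad
	\E\Bigl|\E_d\delta_d^2-\frac2d\Bigr|\leq\frac Cn.
\end{equation}
We split the sum in \eqref{eq:girko} at $D:=\lceil\ln n\rceil$.

\medskip\noindent\emph{The indices $d>D$.}
Put $\ell_d:=\ln\max\{1+\delta_d,1/2\}$ and $\Lambda:=\sum_{d>D}\ell_d$. For $|t|\leq1$,
\begin{equation*}
	\bigl|e^{it\ell_d}-1-it\delta_d+\tfrac12(it+t^2)\delta_d^2\bigr|\leq C|t|\min\{\delta_d^2,|\delta_d|^3\}.
\end{equation*}
This follows from Taylor's formula if $|\delta_d|\leq1/2$, and from $|\ell_d|\leq2|\delta_d|$ otherwise. We use the cubic bound on $G_d$ and the quadratic bound on $G_d^c$. With $\gamma_d:=e^{-(it+t^2)/d}$, the estimates \eqref{eq:three} then give
\begin{equation*}
	\E\bigl|\E_de^{it\ell_d}-\gamma_d\bigr|\leq C|t|\bigl(d^{-3/2}+n^{-1}\bigr).
\end{equation*}
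We insert this into the telescoping identity
\begin{equation*}
	\E e^{it\Lambda}-\prod_{d>D}\gamma_d=\sum_{d>D}\E\Bigl[e^{it\sum_{j>d}\ell_j}\bigl(\E_de^{it\ell_d}-\gamma_d\bigr)\Bigr]\prod_{D<j<d}\gamma_j.
\end{equation*}
The last product has modulus at most $1$, and at most $n^{-t^2/4}$ if $d\geq\sqrt n$. So the left-hand side has modulus at most $C|t|(D^{-1/2}+n^{-t^2/4})$. Now $\prod_{d>D}\gamma_d$ is the characteristic function of $\sqrt{2\omega}\,Z-\omega$, where
\begin{equation*}
	\omega:=\sum_{d=D+1}^m\frac1d=\ln n+O(\ln\ln n).
\end{equation*}
The smoothing inequality \cite[Section XVI.3]{Feller} on the interval $|t|\leq1$ yields
\begin{equation}\label{eq:main}
	\KS\bigl(\Lambda+\omega,\sqrt{2\omega}\,Z\bigr)\leq C\int_0^1\bigl(D^{-1/2}+n^{-t^2/4}\bigr)\,dt+\frac C{\sqrt\omega}\leq\frac C{\sqrt{\ln n}}.
\end{equation}

\medskip\noindent\emph{The indices $d\leq D$.}
Here the range of $P_d$ is orthogonal to the $\lceil n/4\rceil$ vectors revealed first. We apply part ii) of Theorem \ref{thm:smallball} to a subspace of this range of dimension $\min\{d,3\}$. Since $X_d$ is independent of $(X_j)_{j>d}$, we get
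\begin{equation}\label{eq:last}
	\Pro\Bigl(\min_{d\leq D}Q_d\leq\frac1{\ln n}\Bigr)\leq\frac Cn+C\sum_{d\leq D}(\ln n)^{-\min\{d,3\}/2}\leq\frac C{\sqrt{\ln n}}.
\end{equation}
Outside this event, $1+\delta_d$ coincides with $\beta_d:=\max\{1+\delta_d,D^{-2}\}$ for all $d\leq D$. Let $\alpha:=1/\ln D$. Then
\begin{equation*}
	\beta_d^{-\alpha}\leq1-\alpha\delta_d+C\delta_d^2,
\end{equation*}
by Taylor's formula if $|\delta_d|\leq1/2$, and because $\beta_d^{-\alpha}\leq e^2$ otherwise. Successive conditioning gives, for some constant $C_1$,
\begin{equation*}
	\E\prod_{d\leq D}\beta_d^{-\alpha}\leq\prod_{d\leq D}\Bigl(1+\frac Cd\Bigr)\leq D^{C_1}\qquad\text{and}\qquad\E\prod_{d\leq D}(1+\delta_d)=1.
\end{equation*}
By Markov's inequality and \eqref{eq:last}, with probability at least $1-C/\sqrt{\ln n}$,
\begin{equation*}
	-(C_1+1)(\ln D)^2\leq\sum_{d\leq D}\ln(1+\delta_d)\leq\ln D.
\end{equation*}

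Finally, $\Lambda=\sum_{d>D}\ln(1+\delta_d)$ on $G_D$. Hence the right-hand side of \eqref{eq:girko} equals $\Lambda+\omega+O((\ln\ln n)^2)$ outside an event of probability at most $C/\sqrt{\ln n}$. We divide by $\sqrt{2\ln n}$, and the proposition follows from \eqref{eq:main}.\hfill$\Box$

\subsection{Proof of \texorpdfstring{\eqref{eq:three}}{the moment estimates}}\label{sec:three}

Conditionally on $P_d$, Chebyshev's inequality bounds the probability of $\delta_d<-1/2$ only by $C/d$, which is not summable. We therefore fix the vector and use the randomness of the projection instead.

\begin{lemma}\label{lem:fixed}
Let $v\in F$ be a fixed unit vector and put $h_d:=|P_dv|^2$. Then
\begin{equation*}
	\E h_d^2\leq C\frac{d^2}{n^2}\qquad\text{and}\qquad\Bigl\|\Bigl(1-\frac mdh_d\Bigr)_+\one_{G_d}\Bigr\|_3\leq\frac C{\sqrt d}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $v_j:=P_jv/|P_jv|$, or a measurably chosen unit vector in the range of $P_j$ if $P_jv=0$. Put
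\begin{equation*}
	\eta_j:=\frac{\langle v_j,X_j\rangle^2}{\max\{Q_j,j/2\}}\in[0,1].
\end{equation*}
Then $h_m=1$ and $h_{j-1}=h_j(1-\langle v_j,u_j\rangle^2)\leq h_j(1-\eta_j)$, with equality if $\delta_j\geq-1/2$. We have $|j/\max\{Q_j,j/2\}-1|\leq2|\delta_j|$. Hence \eqref{eq:six} and the Cauchy--Schwarz inequality give
\begin{equation*}
	|\E_j\eta_j-1/j|\leq Cj^{-3/2}\qquad\text{and}\qquad\E_j\eta_j^3\leq Cj^{-3}.
\end{equation*}
It follows that $\E_jh_{j-1}^2\leq h_j^2\exp(-2/j+Cj^{-3/2})$. Iterating proves the first claim.

For the second claim let $U:=\sum_{j>d}(\eta_j-\E_j\eta_j)$ and $V:=(\sum_{j>d}\eta_j^2)^{1/2}$. By the inequalities of Burkholder and Minkowski,
\begin{equation*}
	\|U\|_3^2+\|V\|_3^2\leq C\sum_{j>d}\|\eta_j\|_3^2\leq C/d.
\end{equation*}
On $G_d\cap\{V\leq1/2\}$ we use $\ln(1-x)\geq-x-x^2$ for $0\leq x\leq1/2$ and find
\begin{equation*}
	\ln h_d=\sum_{j>d}\ln(1-\eta_j)\geq-\ln(m/d)-Cd^{-1/2}-|U|-V^2.
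\end{equation*}
Since $1-x\leq-\ln x$, this gives $(1-mh_d/d)_+\leq Cd^{-1/2}+|U|+2V$. If $V>1/2$ the same inequality is trivial. So it holds on all of $G_d$, and the claim follows.
\end{proof}

We apply the lemma conditionally on $X_d$, which is independent of $(P_d,G_d)$. Choose a unit vector $v\in F$ with $P_FX_d=|P_FX_d|\,v$. Then $1+\delta_d=xy$ with $x=|P_FX_d|^2/m$ and $y=mh_d/d$. Since $(1-xy)_+\leq(1-x)_++(1-y)_+$ for $x,y\geq0$, the lemma and the assumption on $F$ give
\begin{equation*}
	\|(-\delta_d)_+\one_{G_d}\|_3\leq Cd^{-1/2}.
\end{equation*}
Now $|\delta_d|^3=\delta_d^3+2(-\delta_d)_+^3$, and $\E_d\delta_d^3\leq Cd^{-3/2}$ by \eqref{eq:six}. This proves the first estimate in \eqref{eq:three}. The second follows from it, because
\begin{equation*}
	\Pro(G_d^c)=\sum_{j>d}\Pro\bigl(G_j\cap\{\delta_j<-1/2\}\bigr)\leq C\sum_{j>d}j^{-3/2}.
\end{equation*}
For the third, \eqref{eq:var} gives $|\E_d\delta_d^2-2/d|\leq Cd^{-2}\sum_i(P_d)_{ii}^2$. In terms of the standard basis we have $(P_d)_{ii}=|P_dP_Fe_i|^2$, so $\E(P_d)_{ii}^2\leq Cd^2/n^2$ by Lemma \ref{lem:fixed}. Summing over $i$ proves \eqref{eq:three}, and with it Theorem \ref{thm:six}.\hfill$\Box$

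\section{Proof of Theorem \ref{thm:five}}\label{sec:five}

\subsection{The probability measures \texorpdfstring{$\mu_{s,r}$}{} on the discrete cube}

Let $s$ be a large integer and let $q$ be the power of two with $s\leq q<2s$. We start from the classical construction of five-wise independent signs from dual BCH codes, see \cite{ABI}.

\begin{lemma}\label{lem:code}
There is a set $\mathcal Y\subset\{-1,1\}^s$ of $q^2$ vectors such that $|\langle y,y'\rangle|\leq s^{3/5}$ for distinct $y,y'\in\mathcal Y$, and such that for $Y$ uniform on $\mathcal Y$ the coordinates of $\varepsilon Y$ are five-wise independent uniform signs.
\end{lemma}

\begin{proof}
For $a,b,x\in\F_q$ put $y_{a,b}(x):=(-1)^{\Tr(ax+bx^3)}$, where $\Tr:\F_q\to\F_2$ is the trace. Weil's bound \cite[Theorem 5.38]{LN} gives $|\sum_xy_{a,b}(x)|\leq2\sqrt q$ for $(a,b)\neq(0,0)$. Let $\Theta\subset\F_q$ be a uniform random subset of size $s$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, for each such pair we have $|\sum_{x\in\Theta}y_{a,b}(x)|>s^{3/5}$ with probability at most $2e^{-s^{1/5}/8}$. So we can fix a set $\Theta$ for which this happens for no pair $(a,b)\neq(0,0)$. Let $\mathcal Y$ consist of the restrictions of the $y_{a,b}$ to $\Theta$. Since $y_{a,b}\,y_{a',b'}=y_{a+a',b+b'}$, these are distinct and have the required inner products.

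It remains to show that $\E\prod_{x\in I}\varepsilon Y(x)=0$ for all $I\subset\Theta$ with $1\leq|I|\leq5$. The expectation vanishes unless $|I|$ is even and $\sum_{x\in I}x=\sum_{x\in I}x^3=0$. The first equation excludes $|I|=2$. For four distinct elements $x_1,\dotsc,x_4$ with sum zero, the sum of the cubes is $(x_1+x_2)(x_1+x_3)(x_2+x_3)\neq0$.
\end{proof}

Let $n=s+r$ and let $W$ be uniform on $\{-1,1\}^r$ and independent of $(\varepsilon,Y)$. We define $\mu_{s,r}$ as the following mixture. With probability $\rho:=q/(10s)<1/5$ the vector is $(\varepsilon Y,W)$, and we call it \emph{coded}. Otherwise it is uniform on $\{-1,1\}^n$. In both cases any five coordinates are uniform on $\{-1,1\}^5$, so the same is true under $\mu_{s,r}$.

The next lemma says that, for up to $s/4$ samples from $\mathcal Y$, repetitions are the only source of approximate linear dependence.

\begin{lemma}\label{lem:span}
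Let $Y_1,Y_2,\dotsc$ be independent and uniform on $\mathcal Y$. With probability tending to one, as $s\to\infty$, we have
\begin{equation*}
	\dist\bigl(y,\operatorname{span}\{Y_1,\dotsc,Y_i\}\bigr)^2\geq s/2\qquad\text{for all $i\leq s/4$ and $y\in\mathcal Y\setminus\{Y_1,\dotsc,Y_i\}$.}
\end{equation*}
\end{lemma}

\begin{proof}
For $i\leq s/4$ let $R_i$ be the projection onto $\{Y_1,\dotsc,Y_i\}^\perp$, let $d_i\geq3s/4$ be its rank, and put $g_i(y,y'):=\langle R_iy,y'\rangle$. Call $y\in\mathcal Y$ \emph{unused} at time $i$ if $y\notin\{Y_1,\dotsc,Y_i\}$. Call the time $i$ \emph{regular} if
\begin{equation*}
	g_i(y,y)\geq s/2\quad\text{and}\quad|g_i(y,y')|\leq s^{2/3}\qquad\text{for all distinct unused $y,y'$.}
\end{equation*}
Time $0$ is regular. We show that with high probability so are all times $i\leq s/4$.

Fix $y,y'\in\mathcal Y$, possibly equal. Let $\zeta_{i+1}:=g_i(y,y')-g_{i+1}(y,y')$ if $i$ is regular and $y,y'$ are unused at time $i+1$, and let $\zeta_{i+1}:=0$ otherwise. Write $Y=Y_{i+1}$, and $\E_Y$ for the expectation over $Y$ alone. If $\zeta_{i+1}\neq0$, then $Y$ is unused at time $i$, it differs from $y$ and $y'$, and
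\begin{equation*}
	\zeta_{i+1}=\frac{g_i(y,Y)\,g_i(y',Y)}{g_i(Y,Y)}.
\end{equation*}
Four-wise independence of the coordinates of $\varepsilon Y$ gives $\E_Yg_i(y,Y)^4\leq3s^2$ and $\E_Y(g_i(Y,Y)-d_i)^2\leq2s$. Together with regularity we obtain
\begin{equation*}
	|\zeta_{i+1}|\leq2s^{1/3}\qquad\text{and}\qquad\E_Y\zeta_{i+1}^2\leq12.
\end{equation*}

To bound $\E_Y\zeta_{i+1}$ we may assume that $i$ is regular and that $y,y'$ are unused at time $i$. We compare $\zeta_{i+1}$ with $\zeta':=g_i(y,Y)g_i(y',Y)/d_i$, whose mean is $g_i(y,y')/d_i$. If $Y$ has been used before, both vanish. The event $Y\in\{y,y'\}$ has probability at most $2/q^2$, and on it $|\zeta_{i+1}-\zeta'|\leq2s$. In the remaining case
\begin{equation*}
	|\zeta_{i+1}-\zeta'|\leq Cs^{-2}\,|g_i(y,Y)|\,|g_i(y',Y)|\,|g_i(Y,Y)-d_i|.
\end{equation*}
H\"older's inequality now yields
\begin{equation*}
	|\E_Y\zeta_{i+1}|\leq\frac4{3s}|g_i(y,y')|+\frac C{\sqrt s}.
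\end{equation*}

By Freedman's inequality \cite{Freedman}, a martingale starting at $0$, with increments bounded by $a$ and sum of conditional variances at most $v$, leaves $[-t,t]$ with probability at most $2\exp(-t^2/(2v+2at))$. We apply this to the partial sums of the centered $\zeta_i$, with $a=4s^{1/3}$, $v=3s$ and $t=s^{2/3}/4$, and take a union bound over $y,y'$. Outside an event of probability at most $2q^4\exp(-cs^{1/3})$ the following holds. Whenever $i\leq s/4$, the times $0,\dotsc,i-1$ are regular and $y,y'$ are unused at time $i$, we have
\begin{equation*}
	|g_i(y,y')-\langle y,y'\rangle|\leq\tfrac13\max_{j<i}|g_j(y,y')|+\tfrac14s^{2/3}+C\sqrt s.
\end{equation*}
For $y\neq y'$ this gives $|g_i(y,y')|\leq s^{3/5}+\frac7{12}s^{2/3}+C\sqrt s\leq s^{2/3}$. For $y=y'$ it gives $g_i(y,y)\geq\frac23s-o(s)\geq s/2$. So $i$ is regular, and the lemma follows by induction.
\end{proof}

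\subsection{Proof of Theorem \ref{thm:five}}

Suppose that $n=s+r\to\infty$ in such a way that
\begin{equation}\label{eq:r}
	\frac{\ln(n/r)}{\sqrt{2\ln n}}\longrightarrow\tau.
\end{equation}
In particular, $r\to\infty$ and $r/n\to0$. We claim that independent vectors $X_1,\dotsc,X_n$ with distribution $\mu_{s,r}$ satisfy
\begin{equation}\label{eq:detlimit}
	\frac{2\ln\left|\det(X_1|\dotsc|X_n)\right|-\ln\,(n-1)!}{\sqrt{2\ln n}}\dto Z-\tau\Pi.
\end{equation}
For large $n$ we then take $r:=\lceil ne^{-\tau\sqrt{2\ln n}}\rceil$ and $\mu_n:=\mu_{n-r,r}$. By \eqref{eq:volumes}, the claim is the assertion about $S_n$. If $X$ has distribution $\mu_{s,r}$, then $(X,1)$ multiplied by an independent uniform sign has distribution $\mu_{s,r+1}$. Since \eqref{eq:r} also holds for $(n+1,r+1)$, the assertion about $T_n$ follows as well.

The number $k$ of coded vectors is binomial with parameters $n$ and $\rho$, so $k/q\to1/10$ in probability. By conditioning, it suffices to prove \eqref{eq:detlimit} for deterministic $k$ with $k/q\to1/10$. Then $k\leq s/4$ for large $n$. Put $m:=n-k$. After permuting the vectors and changing their signs we may assume that $X_d=(Y_d,W_d)$ for $d>m$, and that $X_1,\dotsc,X_m$ are uniform on the cube.

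Call $d>m$ a \emph{repetition} if $Y_d=Y_j$ for some $j>d$, and let $N$ be the number of repetitions. Since $\binom k2/q^2\to1/200$, the classical Poisson limit in the birthday problem (see \cite{BHJ}) gives $N\dto\Pi$. Also, $\E N\leq\binom k2/q^2\leq1$.

For $m\leq d\leq n$ let $P_d$ now be the projection onto $\{X_j:j>d\}^\perp$, and for $d>m$ put $Q_d:=|P_dX_d|^2$. In Section \ref{sec:coded} we show that, with probability tending to one, all these $Q_d$ are positive and
\begin{equation}\label{eq:coded}
	\sum_{d>m}\ln\frac{Q_d}d=N\ln\frac rn+O_\Pro(1).
\end{equation}
In this case the range $F$ of $P_m$ has dimension $m$. With $\Delta$ as in Proposition \ref{prop:clt}, the squared determinant is $\Delta^2\prod_{d>m}Q_d$. So the numerator in \eqref{eq:detlimit} equals
\begin{equation*}
	\bigl(2\ln\Delta-\ln\,(m-1)!\bigr)+N\ln\frac rn+\ln\frac nm+O_\Pro(1).
\end{equation*}
The vectors $X_1,\dotsc,X_m$ have fully independent coordinates. By \eqref{eq:BS}, Proposition \ref{prop:clt} therefore applies conditionally on the coded vectors, with an absolute constant. Hence the first term, divided by $\sqrt{2\ln n}$, converges jointly with $N$ to the independent pair $(Z,\Pi)$. In view of \eqref{eq:r} this proves \eqref{eq:detlimit}.

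\subsection{Proof of \texorpdfstring{\eqref{eq:coded}}{the estimate for the coded vectors}}\label{sec:coded}

Deleting the last $r$ coordinates does not increase distances. So Lemma \ref{lem:span}, applied to $Y_n,Y_{n-1},\dotsc$, shows that with probability tending to one
\begin{equation}\label{eq:new}
	Q_d\geq s/2\qquad\text{for every $d>m$ which is not a repetition.}
\end{equation}
We show next that with probability tending to one
\begin{equation}\label{eq:repeated}
	r/6\leq Q_d\leq4r\qquad\text{for every repetition $d$.}
\end{equation}
If $Y_d=Y_j$ with $j>d$, then $Q_d\leq|W_d-W_j|^2\leq4r$. For the lower bound let $J$ be the projection onto the last $r$ coordinates. The vectors $P_jX_j/\sqrt{Q_j}$ with $j>m$ and $Q_j>0$ form an orthonormal basis of the kernel of $P_m$. On the event \eqref{eq:new} we thus have, for all $d\geq m$,
\begin{equation*}
	\tr(JP_d)\geq\tr(JP_m)\geq r-N-\frac2s\sum_{j>m}|JP_jX_j|^2.
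\end{equation*}
Given the vectors revealed before $X_j$, the $j$th summand has mean at most $r$, and variance at most $2r$ by \eqref{eq:var}. The sum is therefore at most $kr+\sqrt{kr}\,O_\Pro(1)$. Since $k\leq s/4$, we get $\tr(JP_m)\geq r/2-O_\Pro(1)$. So with probability tending to one, $\tr(JP_d)\geq r/3$ for all $d\geq m$.

Now condition on $(X_j)_{j>d}$ and $Y_d$. This determines $P_d$ and whether $d$ is a repetition. We can write $Q_d=|a+BW_d|^2$, where the vector $a$ and the matrix $B$ are fixed, $\|B\|\leq1$ and $\|B\|_{\HS}^2=\tr(JP_d)$. The conditional mean of $Q_d$ is $\theta:=|a|^2+\|B\|_{\HS}^2$, and its conditional variance is at most
\begin{equation*}
	4|B^Ta|^2+2\|B^TB\|_{\HS}^2\leq4\theta.
\end{equation*}
If $\tr(JP_d)\geq r/3$, Chebyshev's inequality bounds the conditional probability of $Q_d<r/6$ by $16/\theta\leq48/r$. The probability that this happens at some repetition with $\tr(JP_d)\geq r/3$ is hence at most $48\,\E N/r\to0$. This proves \eqref{eq:repeated}.

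Finally, put $\delta_d:=Q_d/\rank P_d-1$ for $d>m$. These are martingale differences, and by \eqref{eq:var} their variances are at most $2/m$. Hence $\sum_{d>m}\delta_d$ and $\sum_{d>m}\delta_d^2$ are $O_\Pro(1)$. Suppose that \eqref{eq:new} and \eqref{eq:repeated} hold. Then all $Q_d$ are positive, so $\rank P_d=d$. If $d$ is not a repetition, then $Q_d/d\geq1/3$ and
\begin{equation*}
	\ln(Q_d/d)=\delta_d+O(\delta_d^2).
\end{equation*}
If $d$ is a repetition, then $|\delta_d|\leq1$ and
\begin{equation*}
	\ln(Q_d/d)=\ln(r/n)+\delta_d+O(1).
\end{equation*}
Summing over $d>m$ and using $N=O_\Pro(1)$ gives \eqref{eq:coded}. This proves Theorem \ref{thm:five}.\hfill$\Box$

\begin{rmk}
The number six is optimal for the class of coordinate distributions considered in \cite{Source}, because this class contains the uniform signs. We do not claim that five-wise independence is insufficient for every individual distribution. The construction uses that signs take only two values, and we do not determine the threshold for Gaussian coordinates, for example.
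\end{rmk}

\end{document}
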